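\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\N}{\mathcal{N}}

\title{Memory Limited, Streaming PCA from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a $k$-dimensional spike from a stream of $p$-dimensional samples, using $O(kp)$ memory. Mitliagkas, Caramanis and Jain showed that a block version of orthogonal iteration does this with a number of samples nearly linear in $p$. Their proof, and the simpler one of Hardt and Price, follow the angle between the iterate and the spike. They must therefore protect a tiny initial correlation from the noise in every block. We give a proof with no such step. A signed function of a single vector satisfies a linear inequality under each block update, at every rate in an interval. The smallest rate bounds the error, and the largest makes the signal grow. The inequality takes two lines to prove, and the only result we quote is the standard bound on the singular values of a Gaussian matrix. The proof covers every rank and noise level, and removes a factor $k^2$ from the leading term of the original block size.
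\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is usually carried out on a $p\times p$ empirical covariance matrix, although its output has only $kp$ entries. In high dimension, the output may fit in memory when the matrix does not. Mitliagkas, Caramanis and Jain \cite{mcj} showed that, in the spiked covariance model, the matrix need never be formed. Their algorithm cuts the stream into $T$ blocks of size $B$, and takes one step of orthogonal iteration with the empirical covariance $F_\tau$ of each block.

The hard part of their analysis is the start. A random subspace has correlation only about $1/\sqrt{kp}$ with the spike, and this can be far smaller than the error in $F_\tau$. To show that every step makes progress, one needs a second, finer estimate on the noise in the direction of the spike. One also needs an induction showing that the correlation never collapses. Finally, one needs a sharp bound on the initial correlation, because any loss there is paid for in the block size.

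This paper does without all three. We study the product $P=F_T\cdots F_1$, through the function
\[
\phi(\bv)=\|\text{part of $\bv$ orthogonal to the spike}\|-\tfrac{\epsilon}{2}\,\|\text{part of $\bv$ in the spike}\|.
\]
If $F_\tau$ is accurate in spectral norm, the triangle inequality gives $\phi(F_\tau\bv)\le\rho\,\phi(\bv)$ for \emph{all} vectors $\bv$ and \emph{all} $\rho$ in an interval $[a,b]$. Because $\phi$ takes both signs, both endpoints carry information, and together they prove the theorem. The random initialization is used once, at the very end, where any polynomial bound is good enough.

We obtain the main theorem of \cite{mcj} for the same algorithm, with a smaller block size and an arbitrary failure probability. One logarithm in the printed statement has to be corrected. The number of iterations is stated there with $\log(p/k\epsilon)$, while the proof there arrives at $\log(p/\epsilon)$. We prove the latter form. We also show that the printed form is false when it is of smaller order, so nothing is lost.

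Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:formulation} sets up the model. Sections~\ref{sec:rank1}, \ref{sec:rankk} and \ref{sec:robust} treat rank one, rank $k$, and an underestimated rank. The complete proof of the main theorem is Section~\ref{sec:rankk} together with the two routine Gaussian estimates in Appendices~\ref{app:conc} and \ref{app:init}.

\section{Related Work}
\label{sec:related}

The simplest earlier analysis we know of is that of Hardt and Price \cite{hp}. They regard the algorithm as a power method with additive noise, and show that the tangent of the largest principal angle contracts at each step. Their theorem has two hypotheses on the noise: a bound on its norm, and a bound on its projection onto the spike, proportional to the cosine of the initial angle. An induction maintains the cosine, and the Rudelson--Vershynin theorem \cite{rv} bounds its initial value. In the spiked model they obtain a sample size of order $kp$, up to logarithms and the other parameters, by iterating with $2k$ columns. This approach has been extended to growing blocks \cite{lll}, wider spectral gaps \cite{bdwy} and momentum \cite{aem}. It tolerates noise chosen adversarially as a function of the iterate. Ours does not, since it uses the independence of the data and the initialization.

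Analyzing the whole matrix product first, and applying it to the random start last, is an idea we take from Jain, Jin, Kakade, Netrapalli and Sidford \cite{jjkns}, who used it for Oja's algorithm in rank one. For later analyses of that algorithm, see \cite{al,hnw,xl} in rank $k$ and \cite{gkty} in rank one. These works obtain sharper sample bounds in many regimes, but for a different update rule.

Closest to this paper is the work of Bienstock, Jeong, Shukla and Yun \cite{bjsy} on the block power method with a drifting covariance. They already dispense with the projected noise condition, and their bound already has the improved dependence on $k$ that we obtain. Their proof constructs a sequence of $k$-dimensional subspaces forward in time and a sequence of $(p-k)$-dimensional subspaces backward in time. It controls the position and growth of each, and then compares the iterate with both. Their theorem assumes that the spectral gap is at least a constant multiple of the noise variance. For a fixed covariance, our Lemma~\ref{lem:cone} replaces both constructions, at every noise level.

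Functions of indefinite sign are a classical way to describe invariant cones in dynamical systems. See \cite{lew,as} for indefinite quadratic forms, and \cite{klsz} for the strong cone condition in the theory of inertial manifolds. Lemma~\ref{lem:cone} is an inequality of this family. The estimates that enter it, one for each component of a vector, are the usual ones for a perturbed power step; compare \cite{hp,nen}. Our contribution is to combine them into a single inequality, and to observe that using it at two rates gives global convergence of the streaming algorithm.

\section{Problem Formulation and Notation}
\label{sec:formulation}

As in \cite{mcj}, the samples are
\begin{equation}
\label{eq:model}
\bx_t=A\bz_t+\bw_t,\qquad \bz_t\sim\N(0,I_k),\qquad \bw_t\sim\N(0,\sigma^2I_p),
\end{equation}
with all $\bz_t$ and $\bw_t$ independent. The fixed matrix $A\in\mathbb{R}^{p\times k}$ has thin SVD $A=U\Lambda V^\top$, with singular values $1=\lambda_1\ge\dots\ge\lambda_k>0$. Thus $\bx_t\sim\N(0,M)$, where
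\[
M=U\Lambda^2U^\top+\sigma^2I.
\]
The task is to estimate $\spn(U)$. This is trivial if $k=p$, so we assume $1\le k<p$. Let the columns of $U_\perp$ be an orthonormal basis of $\spn(U)^\perp$. The error of a matrix $Q$ with orthonormal columns is
\[
\dist(U,Q)=\|U_\perp^\top Q\|=\max\{\|U_\perp^\top\by\|:\ \by\in\spn(Q),\ \|\by\|=1\}.
\]

Here $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|\cdot\|_F$ for the Frobenius norm and $s_{\min}$ for the least singular value. A \emph{standard Gaussian} matrix has independent $\N(0,1)$ entries. Throughout, $0<\epsilon\le1$, the letter $C$ is a sufficiently large universal constant, and
\[
\nu=\sqrt{1+\sigma^2},\qquad a=\sigma^2+0.5\lambda_k^2,\qquad b=\sigma^2+0.75\lambda_k^2.
\]

\section{Algorithm and Guarantees}

Algorithm~\ref{algo} is the method of \cite{mcj}. It accumulates $S_\tau$ one sample at a time, and so stores $O(kp)$ numbers.

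\begin{algorithm}[ht]
\caption{Block-Stochastic Orthogonal Iteration \cite{mcj}}
\label{algo}
\begin{algorithmic}[1]
\STATE Draw a standard Gaussian $H\in\mathbb{R}^{p\times k}$, independent of the data
\STATE Factor $H=Q_0R_0$ (QR-decomposition)
\FOR{$\tau=1,\dots,T$}
\STATE $S_\tau\leftarrow\frac1B\sum_{B(\tau-1)<t\le B\tau}\bx_t(\bx_t^\top Q_{\tau-1})$
\STATE Factor $S_\tau=Q_\tau R_\tau$ (QR-decomposition)
\ENDFOR
\STATE Output $Q_T$
\end{algorithmic}
\end{algorithm}

Let $F_\tau=\frac1B\sum_{B(\tau-1)<t\le B\tau}\bx_t\bx_t^\top$ and $P=F_T\cdots F_1$. From $F_\tau Q_{\tau-1}=Q_\tau R_\tau$ we get $PH=Q_TR_T\cdots R_0$. Therefore
\begin{equation}
\label{eq:span}
\spn(Q_T)=\spn(PH)\quad\text{whenever $PH$ has rank $k$.}
\end{equation}

\subsection{Rank-One Case}
\label{sec:rank1}

When $k=1$, we write $\bu,\bh,\bq_T$ for $U,H,Q_T$. The following is Theorem~1 of \cite{mcj}. We make the sign ambiguity explicit, since $\bu$ and $-\bu$ generate the same distribution.

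\begin{theorem}
\label{thm:rank1}
Let the stream be generated by \eqref{eq:model} with $k=1$, and let
\[
T\ge\frac{C\log(p/\epsilon)}{\log\frac{\sigma^2+0.75}{\sigma^2+0.5}},\qquad
B\ge\frac{C\left(1+3(\sigma+\sigma^2)\sqrt p\right)^2\log T}{\epsilon^2}.
\]
Then $\min_\pm\|\bq_T\pm\bu\|\le\epsilon$ with probability at least $0.99$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:rankk} below, in the form \eqref{eq:original}, with accuracy $\epsilon/\sqrt2$. Its hypotheses hold because $(1+\sigma)^2+\sigma\nu\sqrt p\le1+3(\sigma+\sigma^2)\sqrt p$. Then use $\min_\pm\|\bq_T\pm\bu\|^2=2-2|\bu^\top\bq_T|\le2\dist(\bu,\bq_T)^2$.
\end{proof}

The mechanism of the general proof is easy to see in this case. The rates $a$ and $b$ will give, respectively,
\[
\|U_\perp^\top P\bh\|\le\tfrac\epsilon2|\bu^\top P\bh|+a^T\|\bh\|
\qquad\text{and}\qquad
\|P^\top\bu\|\ge b^T.
\]
Given the data, $\bu^\top P\bh=\|P^\top\bu\|\,g$ with $g\sim\N(0,1)$. So the tangent of the final angle is at most $\epsilon/2+(a/b)^T\|\bh\|/|g|$.

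\subsection{General Rank-$k$ Case}
\label{sec:rankk}

\begin{theorem}
\label{thm:rankk}
Let the stream be generated by \eqref{eq:model}, and let $0<\delta<1$. Put $\ell=\sqrt{2\log(12T/\delta)}$, and suppose that
\begin{equation}
\label{eq:params}
T\ge\frac{\log\left(16p^3/(\epsilon\delta^2)\right)}{\log(b/a)},\qquad
B\ge\frac{160^2\left(\nu^2\sqrt k+\sigma\nu\sqrt p+\nu^2\ell\right)^2}{\lambda_k^4\epsilon^2}.
\end{equation}
Then, after $n=BT$ samples, $\dist(U,Q_T)\le\epsilon$ with probability at least $1-\delta$. In particular, this holds with probability at least $0.99$ if
\begin{equation}
\label{eq:original}
T\ge\frac{C\log(p/\epsilon)}{\log\frac{\sigma^2+0.75\lambda_k^2}{\sigma^2+0.5\lambda_k^2}},\qquad
B\ge\frac{C\left((1+\sigma)^2\sqrt k+\sigma\sqrt{1+\sigma^2}\,k\sqrt p\right)^2\log T}{\lambda_k^4\epsilon^2}.
\end{equation}
\end{theorem}

The second assertion is Theorem~3 of \cite{mcj}; see the remark on the iteration count below. The proof uses three lemmas. The first is deterministic and contains the idea. Define
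\[
\phi(\bv)=\|U_\perp^\top\bv\|-\tfrac\epsilon2\|U^\top\bv\|.
\]

\begin{lemma}
\label{lem:cone}
If $\|F-M\|\le\epsilon\lambda_k^2/16$, then $\phi(F\bv)\le\rho\,\phi(\bv)$ for all $\bv\in\mathbb{R}^p$ and all $\rho\in[a,b]$.
\end{lemma}

\begin{proof}
Let $x=\|U^\top\bv\|$ and $y=\|U_\perp^\top\bv\|$. Since $\phi$ is $2$-Lipschitz and $\|\bv\|\le x+y$,
\begin{align*}
\phi(F\bv)\le\phi(M\bv)+\tfrac{\epsilon\lambda_k^2}{8}(x+y)
&\le\sigma^2y-\tfrac\epsilon2(\sigma^2+\lambda_k^2)x+\tfrac{\epsilon\lambda_k^2}{8}(x+y)\\
&\le ay-\tfrac\epsilon2bx\ \le\ \rho\left(y-\tfrac\epsilon2x\right).\qedhere
\end{align*}
\end{proof}

The other two are routine facts about Gaussian matrices, and neither involves the iterates. They are proved in the appendix.

\begin{lemma}
\label{lem:conc}
Let $\ell\ge0$, and suppose that $\eta=2(\nu^2\sqrt k+\sigma\nu\sqrt p+\nu^2\ell)/\sqrt B$ is at most $1$. Then for each $\tau$, we have $\|F_\tau-M\|\le5\eta$ with probability at least $1-6e^{-\ell^2/2}$.
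\end{lemma}

\begin{lemma}
\label{lem:init}
Fix $W\in\mathbb{R}^{p\times k}$ with orthonormal columns, and let $K=8p^3/\delta^2$. With probability at least $1-\delta/2$, the matrix $H$ has rank $k$ and $\|\bv\|\le K\|W^\top\bv\|$ for all $\bv\in\spn(H)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rankk}]
Under \eqref{eq:params}, Lemma~\ref{lem:conc} applies with $\eta\le\epsilon\lambda_k^2/80$. By a union bound, with probability at least $1-\delta/2$, every block has $\|F_\tau-M\|\le\epsilon\lambda_k^2/16$. Fix any such data. Applying Lemma~\ref{lem:cone} once per block gives
\begin{equation}
\label{eq:key}
\phi(P\bv)\le\rho^T\phi(\bv)\qquad\text{for all }\bv\in\mathbb{R}^p\text{ and }\rho\in\{a,b\}.
\end{equation}

\emph{The rate $b$.} For $\bv\in\spn(U)$, inequality \eqref{eq:key} gives
\[
-\tfrac\epsilon2\|U^\top P\bv\|\le\phi(P\bv)\le-\tfrac\epsilon2\,b^T\|\bv\|.
\]
So all $k$ singular values of the $k\times p$ matrix $U^\top P$ are at least $b^T$. Let the columns of $W$ be an orthonormal basis of its row space. As $W$ is determined by the data and $H$ is independent of the data, Lemma~\ref{lem:init} applies. With probability at least $1-\delta/2$ over $H$,
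\begin{equation}
\label{eq:signal}
\|U^\top P\bv\|\ge b^T\|W^\top\bv\|\ge b^T\|\bv\|/K\qquad\text{for all }\bv\in\spn(H),
\end{equation}
and in particular $PH$ has rank $k$.

\emph{The rate $a$.} For $\bv\in\spn(H)$, we use \eqref{eq:key} with $\phi(\bv)\le\|\bv\|$, then \eqref{eq:signal}, and then the choice of $T$:
\[
\|U_\perp^\top P\bv\|\le\tfrac\epsilon2\|U^\top P\bv\|+a^T\|\bv\|
\le\left(\tfrac\epsilon2+K(a/b)^T\right)\|U^\top P\bv\|\le\epsilon\|P\bv\|.
\]
By \eqref{eq:span}, this says that $\dist(U,Q_T)\le\epsilon$.

Finally, \eqref{eq:original} implies \eqref{eq:params} with $\delta=0.01$. For $T$ this follows from $p\ge2$. For $B$ it follows from $\nu^2\le(1+\sigma)^2$ and $\ell^2\le23\log T$, where $T\ge2$ because $b/a\le3/2$.
\end{proof}

\noindent{\bf Remark} (failure probability): The constant $K$ affects the result only through $\log K$. This is why a crude initialization bound is enough. It is also why one run succeeds with probability $1-p^{-c}$, for any fixed $c$, with the same order of iterations. In \cite{mcj}, such a probability is reached by repeating the algorithm.

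\medskip
\noindent{\bf Remark} (iteration count): Theorem~3 of \cite{mcj} is printed with $\log(p/(k\epsilon))$ where \eqref{eq:original}, like the proof in \cite{mcj}, has $\log(p/\epsilon)$. The two agree up to a constant factor if, for example, $k\le p^{0.99}$. In general the smaller expression is not sufficient, as we show in Appendix~\ref{app:lower}.

\begin{proposition}
\label{prop:lower}
Let $\sigma=1$, $\Lambda=I$ and $1\le k<p$, and let $B$ satisfy its bound in \eqref{eq:params} with $\delta=0.01$. If $9^T\le p/16$, then $\dist(U,Q_T)\ge1/\sqrt2$ with probability at least $0.7$.
\end{proposition}

For $k=p/2$ and $\epsilon=1/2$, the printed count is a constant, and so it fails for large $p$. More generally, take any range of $(p,k,\epsilon)$ with $\epsilon\le1/2$ on which the printed statement is true. Proposition~\ref{prop:lower} forces $\log p=O(\log(p/(k\epsilon)))$ on that range, and hence $\log(p/\epsilon)=O(\log(p/(k\epsilon)))$. Theorem~\ref{thm:rankk} therefore gives the printed statement on every such range.

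\subsection{Perturbation-tolerant Subspace Recovery}
\label{sec:robust}

The authors of \cite{mcj} also consider running the algorithm with $k$ columns when $A$ has rank $r\ge k$. Now $U$ has $r$ columns, and the aim is for $\spn(Q_T)$ to lie nearly inside $\spn(U)$.

This case needs no new argument. Suppose that \eqref{eq:params} holds with $r$ and $\lambda_r$ in place of $k$ and $\lambda_k$, including in the definitions of $a$ and $b$. For the analysis only, append $r-k$ independent Gaussian columns to $H$ to form $H'$. By the proof of Theorem~\ref{thm:rankk}, with probability at least $1-\delta$, the matrix $PH'$ has rank $r$ and $\|U_\perp^\top\by\|\le\epsilon\|\by\|$ for all $\by\in\spn(PH')$. Then $PH$ has rank $k$, and $\spn(Q_T)=\spn(PH)\subseteq\spn(PH')$. Hence $\|U_\perp^\top Q_T\|\le\epsilon$.

\appendix

\section{Preliminaries}

We quote one result, which is also among those used in \cite{mcj}.

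\begin{lemma}[Theorem II.13 of \cite{ds}; Corollary 5.35 of \cite{ver}]
\label{lem:gauss}
Let $Z$ be an $m\times N$ standard Gaussian matrix, and let $\ell\ge0$. With probability at least $1-2e^{-\ell^2/2}$, every unit vector $\bv\in\mathbb{R}^m$ satisfies
\[
\sqrt N-\sqrt m-\ell\le\|Z^\top\bv\|\le\sqrt N+\sqrt m+\ell.
\]
\end{lemma}

The case $m>N$ is included: the lower bound is then vacuous, and the upper bound follows by transposition. Since $|s-1|\le\theta$ implies $|s^2-1|\le2\theta+\theta^2$, on the same event we have
\begin{equation}
\label{eq:wishart}
\|ZZ^\top/N-I\|\le2\theta+\theta^2\qquad\text{for every }\theta\ge(\sqrt m+\ell)/\sqrt N.
\end{equation}

\section{Proof of Lemma~\ref{lem:conc}}
\label{app:conc}

\begin{proof}
Put $\alpha=(\sqrt k+\ell)/\sqrt B$ and $\beta=(2\sqrt p+\ell)/\sqrt B$. Then $\nu^2\alpha\le\eta$ and $\sigma\nu\beta\le\eta$. In particular $\alpha\le1$, so $k\le B$.

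Let $X\in\mathbb{R}^{p\times B}$ hold the samples of the block, and let $D=(\Lambda^2+\sigma^2I)^{1/2}$, so that $\|D\|=\nu$. We can write $U^\top X=DZ_1$ and $U_\perp^\top X=\sigma Z_2$, with $Z_1,Z_2$ independent standard Gaussian matrices. In the basis $[U\ U_\perp]$,
\[
F_\tau-M=\begin{pmatrix}
D(Z_1Z_1^\top/B-I)D&\sigma DZ_1Z_2^\top/B\\[2pt]
\sigma Z_2Z_1^\top D/B&\sigma^2(Z_2Z_2^\top/B-I)
\end{pmatrix}.
\]
Let the columns of $Y\in\mathbb{R}^{B\times k}$ be an orthonormal basis of the row space of $Z_1$. Given $Z_1$, the matrix $Z_2Y$ is standard Gaussian of size $(p-k)\times k$. Apply Lemma~\ref{lem:gauss} to $Z_1$, $Z_2$ and $Z_2Y$, with total failure probability at most $6e^{-\ell^2/2}$.

By \eqref{eq:wishart}, the diagonal blocks have norms at most $\nu^2(2\alpha+\alpha^2)\le3\eta$ and $\sigma^2(2\beta+\beta^2)\le2\eta+\eta^2\le3\eta$. Since $Z_1=Z_1YY^\top$, the off-diagonal block has norm at most
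\[
\sigma\nu\|Z_1\|\|Z_2Y\|/B\le\sigma\nu(1+\alpha)\beta\le2\eta.
\]
Adding the block-diagonal and off-diagonal parts gives $\|F_\tau-M\|\le5\eta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:init}}
\label{app:init}

\begin{proof}
The argument is standard; see, e.g., \cite{sst}. The $k\times k$ matrix $G=W^\top H$ is standard Gaussian, and so almost surely invertible. Row $i$ of $G^{-1}$ has norm $1/d_i$, where $d_i$ is the distance from column $i$ of $G$ to the span of the other columns. Given those columns, $d_i$ is distributed as $|\N(0,1)|$, so $\Pr(d_i\le\delta/(4k))\le\delta/(4k)$. Hence $\|G^{-1}\|_F\le4k^{3/2}/\delta$ with probability at least $1-\delta/4$. By Markov's inequality, $\|H\|_F^2\le4pk/\delta$ with probability at least $1-\delta/4$. On both events, every $\bv\in\spn(H)$ satisfies
\[
\|\bv\|=\|HG^{-1}W^\top\bv\|\le\frac{8k^2\sqrt p}{\delta^{3/2}}\|W^\top\bv\|\le K\|W^\top\bv\|.\qedhere
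\]
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

This appendix is not used in the proofs of Theorems~\ref{thm:rank1} and \ref{thm:rankk}.

\begin{proof}
The eigenvalues of $M$ are $1$ and $2$. By Lemma~\ref{lem:conc}, with probability at least $0.995$, every $F_\tau$ is within $1/16$ of $M$ and so has condition number at most $3$. Fix such data, and let the columns of $W$ be an orthonormal basis of the row space of $U^\top P$. For every unit vector $\bv$,
\begin{equation}
\label{eq:cond}
\frac{\|U^\top P\bv\|}{\|P\bv\|}\le\frac{\|P\|\,\|W^\top\bv\|}{s_{\min}(P)}\le3^T\|W^\top\bv\|.
\end{equation}
Let $\mu=s_{\min}(W^\top Q_0)$, the minimum of $\|W^\top\bv\|$ over unit vectors $\bv\in\spn(H)$. We claim that $\mathbb{E}\mu^2\le2/p$.

Suppose first that $k\le p/2$. Choose a unit vector $\bc\in\mathbb{R}^k$ orthogonal to the first $k-1$ rows of $W^\top H$, as a function of those rows only. In the basis $[W\ W_\perp]$, the first $k-1$ coordinates of $H\bc$ vanish, and the other $p-k+1$ are independent $\N(0,1)$ variables. By symmetry,
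\[
\mathbb{E}\mu^2\le\mathbb{E}\frac{\|W^\top H\bc\|^2}{\|H\bc\|^2}=\frac1{p-k+1}\le\frac2p.
\]
If $k>p/2$, replace $\spn(W)$ and $\spn(Q_0)$ by their orthogonal complements. This does not change $\mu$, because
\[
s_{\min}(Q_0^\top W)^2=1-\|Q_{0,\perp}^\top W\|^2=s_{\min}(W_\perp^\top Q_{0,\perp})^2.
\]
The complement of $\spn(Q_0)$ is a uniformly random subspace of dimension $p-k<p/2$, so the first case applies.

By Markov's inequality, $\mu^2\le8/p$ with probability at least $3/4$. Then \eqref{eq:span} and \eqref{eq:cond} give a unit vector $\by\in\spn(Q_T)$ with $\|U^\top\by\|^2\le8\cdot9^T/p\le1/2$. Hence $\dist(U,Q_T)\ge1/\sqrt2$ with probability at least $0.995\cdot0.75>0.7$.
\end{proof}

\end{document}
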